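# Limits of Convex Surrogates for Invariant Feature Selection with Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse invariant risk minimization selects features with a penalty that jumps when the support changes. To run iterative hard thresholding (IHT), Du and Banerjee (2025) replace it by a convex surrogate, and their error bound keeps a term that does not decay with the sample size. We ask whether a better surrogate exists. We work at the population level in a Gaussian version of their model, with $k$ possibly correlated invariant features and sparsity budget $s$.

First, if $s>k$, no average of restricted strongly convex and smooth per-environment losses removes the bias. On one of nine two-environment instances, all its sparse minimizers stay away from the invariant predictor, and so do all IHT fixed points at the usual step sizes.

Second, we let the invariant covariance and the spurious loadings vary across environments, and we allow the penalty to average arbitrary convex terms that each see $r$ environments. Put $q=\min\{k,s-k\}$. The least $r$ for which such a penalty is consistent on all identifiable instances is $1$ if $q=0$, $2$ if $q=1$, $\log_2 s+O(1)$ if $q=2$, and $\Theta(s)$ if $q\ge3$. In the last case it is $s-\Theta(s/q)$ up to an additive constant. No complexity assumption is used.

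## 1 INTRODUCTION

Invariant risk minimization (IRM) looks for features whose optimal predictor is the same in every training environment (Arjovsky et al., 2019). Zhou et al. (2022) added an $L_0$ constraint to keep spurious features out of overparameterized models. Du and Banerjee (2025) give two analyses of this approach.

The first treats a loss-difference penalty, which compares a predictor with the best predictor on the same support in each environment. Their Remark 13 observes that this penalty is discontinuous across supports, which blocks the standard theory of IHT. The second analysis therefore uses the squared norm of the full gradient in each environment. The resulting objective is convex, and is studied through restricted strong convexity (RSC) and restricted strong smoothness (RSS).

The error bound obtained in this way, their Equation (134), contains an additive ratio $\sigma_{\rm inv}/\kappa_s$ of label noise to spurious noise. This term survives with infinite data. One might hope to remove it by designing a better per-environment loss or, failing that, by comparing environments in pairs or triples. We determine how far these repairs can go in the Gaussian linear model.

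**Contributions:** Let $k$ be the number of invariant features, $s\ge k$ the sparsity budget, and $q=\min\{k,s-k\}$.

1. Suppose only the spurious noise varies, and invariant features may be correlated. If $s>k$, every per-environment loss with restricted condition number $\kappa$ has worst-case population error $\Omega(\sqrt{q/(k\kappa)})$. A similar bound holds for IHT fixed points (Theorem 1).
2. Suppose the invariant covariance and the spurious loadings may vary too. We determine, up to constant factors for all $k$ and $s$, how many environments each term of a consistent convex penalty must see (Theorem 2). For large $k$, the budgets $s=k,\ k+1,\ k+2,\ k+3$ require $1$, $2$, about $\log_2k$, and $\Theta(k)$ environments.
3. In the same model, one instance defeats, at every penalty weight, all convex penalties that see too few environments and are always minimized by the invariant predictor (Theorem 3).

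The discontinuous loss-difference objective solves all of our hard instances. The failures come from convexification.

## 2 RELATED WORK

**Invariant feature selection:** Peters et al. (2016) test subsets for invariance, and Fan et al. (2024) penalize the gradient on the selected support. Recent algorithms keep the discrete structure, through mixed-integer programming (Zhang et al., 2026) or nonconvex exact penalties (Feng et al., 2026). Convex formulations are known for particular kinds of shift (Rothenhäusler et al., 2019; Huh and Baidya, 2022).

**Negative results for invariance:** Rosenfeld et al. (2021) and Kamath et al. (2021) exhibit failures of particular IRM objectives. The closest general barriers are computational. Gu et al. (2025) show that detecting an invariant set is NP-hard with two environments, and Zhou et al. (2026) give a conditional average-case barrier. Neither excludes a convex penalty that is expensive to evaluate. Our bounds allow such penalties, and our hard instances are computationally easy.

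**Convex surrogates:** Inconsistency of all convex surrogates is known for several ranking problems (Duchi et al., 2010; Calauzènes et al., 2012). Our notion of order follows the multi-observation losses of Casalaina-Martin et al. (2017), with whole environments as observations. Lemma 8 uses a discrete form of their observation that an $r$-observation loss is a degree-$r$ polynomial in the distribution.

**Borrowed tools:** Our constructions adapt parity obstructions from integer programming (Jeroslow, 1974) and twisted graphs from the study of local consistency (Cai et al., 1992). The logarithmic upper bound uses the familiar halving bound on the support of a null design (cf. Frankl and Pach, 1983). The IHT stationarity conditions are those of Beck and Eldar (2013). To our knowledge, the bias bound and the order thresholds are new.

## 3 PROBLEM SETTING

### 3.1 DATA GENERATION

Fix $1\le k\le s$ and any $d\ge k+s$. An *environment* is a nondegenerate centered Gaussian law $P^e$ of $(x,y)\in\mathbb R^d\times\mathbb R$. An *instance* is a finite list $(P^e)_{e\in\mathcal E}$, with repetitions allowed, together with a representation

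$$
y=\gamma^\top x_{\rm inv}+\epsilon_{\rm inv},\qquad x_j=\zeta_j^e\,y+\alpha_j^e\,\epsilon_j\quad(j\notin S_{\rm inv}).\tag{1}
$$

Here $x_{\rm inv}=x_{S_{\rm inv}}$, $|S_{\rm inv}|=k$, and all entries of $\gamma$ are nonzero. The vector $x_{\rm inv}$, the noise $\epsilon_{\rm inv}\sim N(0,\sigma^2)$ and the $\epsilon_j\sim N(0,1)$ are independent. The coordinates of $x_{\rm inv}$ may be correlated. A feature outside $S_{\rm inv}$ is *random* if its loading $\zeta_j^e$ is always zero, and *spurious* otherwise.

All environments share $S_{\rm inv}$, $\gamma$ and $\sigma$. We consider two models.

- In the **noise-shift model**, they also share $\zeta$ and the law of $x_{\rm inv}$. This is the Gaussian form of the equations of Du and Banerjee (2025).
- In the **general model**, both of these may depend on $e$.

The invariant predictor $\beta^*$ is $\gamma$ padded with zeros. Let $\mathcal R^e(v)=\mathbb E^e(y-v^\top x)^2$, and let $\mathcal R$ be its average over $e$. Norms are Euclidean, and $1_S$ is the indicator vector of $S$.

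A vector $v$ is *invariant* if $\nabla_j\mathcal R^e(v)=0$ for all $j\in\operatorname{supp}v$ and all $e$. An instance is *identifiable* if $\beta^*$ is its only invariant vector with exactly $k$ nonzero entries. It is *strongly identifiable* if every invariant vector is supported inside $S_{\rm inv}$.

On a strongly identifiable instance, the loss-difference program

$$
\min_{|S|\le s}\ \min_{\operatorname{supp}v\subseteq S}\ \mathcal R(v)+\frac{\rho}{|\mathcal E|}\sum_e\Big[\mathcal R^e(v)-\min_{\operatorname{supp}u\subseteq S}\mathcal R^e(u)\Big]
$$

returns $\beta^*$ for all large $\rho$. Indeed, on each $S$ it returns the pooled least-squares fit. A fit with zero penalty is invariant, and $\beta^*$ uniquely minimizes $\mathcal R$ among vectors supported in $S_{\rm inv}$.

### 3.2 SURROGATES AND THEIR ORDER

An objective or penalty has **order $r$** if it has the form

$$
f(v)=\frac1{|\mathcal E|^r}\sum_{e_1,\dots,e_r\in\mathcal E}F(P^{e_1},\dots,P^{e_r};v).\tag{2}
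$$

The real-valued *kernel* $F$ may depend on $(d,k,s)$ and may use its $r$ distributions in any way. The same kernel is used for every list. The pooled risk and the gradient penalty have order one. The variance of gradients across environments has order two.

The kernel is **convex** if it is convex in $v$ on each coordinate subspace of dimension $s$. It is **$(\mu,L)$-regular**, where $0<\mu\le L$, if it is differentiable in $v$ and satisfies the RSC and RSS inequalities

$$
\frac\mu2\|u-v\|^2\le F(\cdot\,;u)-F(\cdot\,;v)-\langle\nabla F(\cdot\,;v),u-v\rangle\le\frac L2\|u-v\|^2
$$

whenever $|\operatorname{supp}u\cup\operatorname{supp}v|\le2s$. We write $\kappa=L/\mu$. A vector $v$ is an *IHT fixed point* with step $\eta$ if it is a nearest $s$-sparse vector to $v-\eta\nabla f(v)$.

Given a penalty $\mathcal J$ of the form (2) with a convex kernel, let

$$
v_\rho\in\operatorname*{argmin}_{\|v\|_0\le s}\ \mathcal R(v)+\rho\mathcal J(v).\tag{3}
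$$

We call $\mathcal J$ **consistent** if, on every identifiable instance of the general model, every choice of $v_\rho$ tends to $\beta^*$ as $\rho\to\infty$. We call it **valid** if, on every instance of that model, $\beta^*$ is among the $s$-sparse minimizers of $\mathcal J$. Consistency implies validity (Lemma 7).

## 4 THEORETICAL RESULTS

### 4.1 THE BIAS CANNOT BE REMOVED

**Theorem 1** (Bias of regular objectives). *Let $s>k$, and consider either of the following settings:*

*(a) the noise-shift model, with $r=1$;*

*(b) the general model, with $1\le r<q$.*

*There is a finite family of strongly identifiable instances with the following property. If $f$ has order $r$ and its kernel is $(\mu,L)$-regular on the tuples occurring in the family, then on some member:*

- *every $s$-sparse minimizer $v$ of $f$ satisfies $\displaystyle\|v-\beta^*\|\ge\frac1{10}\sqrt{\frac{q}{k\kappa}}$;*
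- *every IHT fixed point $v$ with step $0<\eta\le1/L$ satisfies $\displaystyle\|v-\beta^*\|\ge\frac{\mu\eta}{15}\sqrt{\frac qk}$.*

*In (a), the family consists of nine two-environment instances. They have $\sigma^2\in[1/2,3/4]$ and feature covariance $\succeq I$. Each spurious noise variance takes two different values in $\{1,2,3\}$.*

The proof is in Appendix B.

**Remark 1.** On the instances in (a), sparse ERM has risk at most $\sigma^2$, so its error is at most $2\sigma$ by the triangle inequality. Hence, for $s\ge2k$ and bounded $\kappa$, no per-environment loss improves on sparse ERM by more than a constant factor in the worst case over this family. This is the relevant range of $s$, since the IHT analysis of Jain et al. (2014) takes $s$ of order $\kappa^2k$.

**Remark 2.** The particular objective $\mathcal R+\rho|\mathcal E|^{-1}\sum_e\|\nabla\mathcal R^e\|^2$ is biased even when $s=k$. In the noise-shift model, $\nabla\mathcal R^e(\beta^*)=-2\sigma^2(0,\zeta)$. The invariant block of the objective's gradient at $\beta^*$ is therefore $-8\rho\sigma^2\|\zeta\|^2\operatorname{Cov}(x_{\rm inv})\gamma$, which is nonzero if $\rho>0$ and $\zeta\ne0$.

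### 4.2 THE ORDER NEEDED FOR CONSISTENCY

We now drop smoothness and strong convexity. Let $r^*(k,s)$ be the least order of a consistent convex penalty. For $q\ge1$, define:

| | $r_-$ | $r_+$ |
|---|---|---|
| $q=1$ | $1$ | $2$ |
| $q=2$ | $2\lfloor\log_4s\rfloor$ | $\lfloor\log_2s\rfloor+2$ |
| $q\ge3$ | $\max\{(s-q)/3,\ s-5s/q-3\}$ | $\lfloor s-s/q\rfloor+2$ |

**Theorem 2** (Order threshold). *In the general model, $r^*(k,k)=1$, and $r_-<r^*(k,s)\le r_+$ whenever $s>k$.*

Since $q\le s/2$, we have $r^*>s/6$ for all $q\ge3$. For $s=2k\ge6$, the theorem gives $2k-12\le r^*\le2k$. The lower bound follows from a stronger statement.

**Theorem 3** (One instance defeats all low-order penalties). *Let $s>k$. The general model contains a strongly identifiable instance with $\sigma=\|\gamma\|=1$ on which the following holds. For every valid convex penalty of order $r\le r_-$ and every $\rho\ge0$, every solution of (3) satisfies*

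$$
\mathcal R(v_\rho)\le\mathcal R(\beta^*)-\frac q{10k},\qquad \big\|(v_\rho)_{S_{\rm inv}^c}\big\|\ge\frac{q}{10\sqrt{ks}}.
$$

*In each environment, every spurious noise variance lies in $[1/8,7/8]$ and differs by at least $1/8$ from its mean over environments.*

Both theorems are proved in Appendix C. The idea is that environments can impose arbitrary linear equations on the indicator of an invariant support. For example, take $k=3$ and require six spurious features to be selected in three tied pairs. No support of size three within these features respects all the ties. Yet any two ties are respected by a random support that contains each feature with probability $1/2$. A valid convex penalty that sees only two ties at a time must accept this fractional point, whose training risk is lower than that of $\beta^*$.

**Remark 3.** The large thresholds need both convexity and the general model.

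- Without convexity, order one suffices. In each environment, penalize the distance to the finite set of predictors $\beta^*$ arising from its representations (1). On an identifiable instance, the sum vanishes only at $\beta^*$.
- In the noise-shift model, the order-two kernel $\|\nabla\mathcal R^e-\nabla\mathcal R^{e'}\|^2$ equals $4\sum_j((\alpha_j^e)^2-(\alpha_j^{e'})^2)^2v_j^2$. It gives $v_\rho\to\beta^*$ whenever every spurious noise variance varies. This is the moment condition of Rothenhäusler et al. (2019).

## 5 CONCLUSIONS

Once the sparsity budget exceeds $k$, a non-vanishing worst-case error is unavoidable for per-environment losses satisfying RSC and RSS. In the general model with $k\ge3$, three spare coordinates already force a consistent convex penalty to compare $\Omega(s)$ environments at once.

These are worst-case population results, and for $k\ge2$ the hard instances have correlated invariant features. They concern convexity in the predictor itself, so they do not cover lifted relaxations whose auxiliary variables are shared across terms. The penalty attaining $r_+$ is not claimed to be efficiently computable. The constant in $s-\Theta(s/q)$ and the optimal dependence on $\kappa$ in Theorem 1 remain open.

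## A BACKGROUND AND PRELIMINARIES

A list of environments can have several representations (1). A **candidate** of the list is the vector $\beta^*$ of one of them. A candidate is invariant, and it is also a candidate of every sublist.

In any environment, write $x=\zeta y+\xi$, where $\zeta\in\mathbb R^d$ and $\xi\sim N(0,\Psi)$ is independent of $y$. Define

$$
w=\Psi^{-1}\zeta,\qquad H(t)=\frac1{\operatorname{Var}y}+\sum_j\zeta_jw_jt_j\quad(t\in\mathbb R^d).
$$

Let $N$ be the set of rows of $\Psi$ that contain a nonzero off-diagonal entry.

**Lemma 4** (Candidates). *A set $S$ of size $k$ is the support of a candidate if and only if:*

1. *$N^e\subseteq S$ for all $e$;*
2. *for each $j\in S$, the number $w_j^e$ is nonzero and independent of $e$;*
3. *$H^e(1_S)$ is independent of $e$.*

*The candidate is then $w^e\odot1_S/H^e(1_S)$.*

*Proof.* Condition 1 says that the variables $\xi_j$, $j\notin S$, are independent of one another and of $(x_S,y)$. This is exactly the second equation of (1). Under this condition, $w_S=\Psi_{SS}^{-1}\zeta_S$. Completing the square in the density of $(x_S,y)$ gives, for $S$ of any size,

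$$
y\mid x_S\sim N\!\left(\frac{w_S^\top x_S}{H(1_S)},\ \frac1{H(1_S)}\right).\tag{4}
$$

The residual variance is shared exactly when condition 3 holds. Given that, the coefficients are shared and nonzero exactly when condition 2 holds. □

**Lemma 5** (Linear systems as instances). *Let $C$ be a nonempty finite list of vectors in $[-1,1]^d$. For each $e=(c,\tau,\tau')\in C\times\{\pm1\}^2$, set*

$$
h_0=\frac{2-\tau}4,\qquad h_j=\frac{2+\tau}{4k}+\frac{\tau'c_j}{8k},
$$

*and define $P^e$ by $y\sim N(0,1/h_0)$ and $x_j=\sqrt k\,h_jy+\sqrt{kh_j}\,\epsilon_j$. Then*

$$
H^e(t)=h_0+\sum_{j=1}^dh_jt_j=1+\frac{2+\tau}4\Big(\frac{\sum_jt_j}k-1\Big)+\frac{\tau'c^\top t}{8k}.\tag{5}
$$

*Suppose exactly one set $S$ of size $k$ satisfies $c^\top1_S=0$ for all $c\in C$. Then the list is a strongly identifiable instance with $\beta^*=1_S/\sqrt k$ and $\sigma=1$. Each noise variance $kh_j$ lies in $[1/8,3/8]\cup[5/8,7/8]$ and has mean $1/2$ over environments.*

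*Proof.* Here $\Psi$ is diagonal, $w_j=1/\sqrt k$ and $\zeta_jw_j=h_j$, which gives (5). By (4), the least-squares fit on any set $S$ is $1_S/(\sqrt kH^e(1_S))$. For nonempty $S$, it is invariant exactly when $H^e(1_S)$ is constant in $e$. Varying $\tau$ and $\tau'$ shows that this means $|S|=k$ and $c^\top1_S=0$ for all $c$. In that case $H^e(1_S)=1$, and Lemma 4 gives the representation. The claims about $kh_j$ follow from its definition. □

Any affine equation can be entered into $C$, by making it homogeneous using $\sum_jt_j=k$ and rescaling.

## B PROOF OF THEOREM 1 (BIAS OF REGULAR OBJECTIVES)

We show that some instance has a sparse decoy whose objective value is well below that of $\beta^*$. The next lemma turns such a decoy into error bounds.

**Lemma 6** (Decoys force error). *Let $f$ be $(\mu,L)$-regular and $s>k$. Suppose an $s$-sparse vector $z$ has at most $2(s-k)$ nonzero entries outside $S_{\rm inv}$, and $f(z)\le f(\beta^*)-\mu D$. Then every $s$-sparse minimizer $v$ satisfies $\|v-\beta^*\|^2\ge D/\kappa$. Every IHT fixed point $v$ with step $0<\eta\le1/L$ satisfies $\|v-\beta^*\|^2\ge\mu^2\eta^2D/2$.*

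*Proof.* Let $v$ be a fixed point. Put $g=\nabla f(v)$ and $\varepsilon=\|v-\beta^*\|$, and let $\omega$ be the $s$-th largest of the $|v_j|$. Then $g$ vanishes on $\operatorname{supp}v$, and $|g_j|\le\omega/\eta$ elsewhere.

Let $M=S_{\rm inv}\setminus\operatorname{supp}v$ and $n=s-k+|M|$. If $\omega>0$, then $v$ has exactly $n$ nonzero entries outside $S_{\rm inv}$. So in all cases $\varepsilon^2\ge n\omega^2+\|\beta^*_M\|^2$, and

$$
\langle g,\beta^*-v\rangle=\langle g_M,\beta_M^*\rangle\le\frac{\sqrt n\,\omega\,\|\beta^*_M\|}\eta\le\frac{\varepsilon^2}{2\eta}.
$$

Smoothness and $L\le1/\eta$ give

$$
f(\beta^*)\le f(v)+\varepsilon^2/\eta.\tag{6}
$$

At most $2n$ nonzero entries of $z$ lie outside $\operatorname{supp}v$. Strong convexity therefore gives

$$
f(z)\ge f(v)-\frac{\|g_{\operatorname{supp}z}\|^2}{2\mu}\ge f(v)-\frac{\varepsilon^2}{\mu\eta^2}.
$$

Since $\mu\eta\le1$, the last two inequalities imply $\mu D\le2\varepsilon^2/(\mu\eta^2)$.

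Now let $v$ be a minimizer. For every $s$-sparse $u$, we have $0\le f(u)-f(v)\le\langle g,u-v\rangle+\frac L2\|u-v\|^2$. So $v$ is a fixed point with $\eta=1/L$. Then (6) and $f(v)\le f(z)$ give $\mu D\le L\varepsilon^2$. □

Put $\theta=q/k$. It remains to find a decoy with $D=\theta/100$ in each setting.

### B.1 ORDER ONE IN THE NOISE-SHIFT MODEL

**Environments:** Choose disjoint blocks $B_0,B_1,B_2,B_3$ of sizes $k-q,q,q,q$. They fit because $k+2q\le k+s\le d$. For a permutation $\pi$ of $\{1,2,3\}$, define $P_\pi$ by $y\sim N(0,1)$ and

$$
x_j=y/\sqrt k+\sqrt{a_j}\,\epsilon_j,\qquad a_j=1\text{ on }B_0,\quad a_j=i\text{ on }B_{\pi(i)}.
$$

All other features are independent standard Gaussians. The feature covariance is $\succeq I$.

Let $b_{\pi,i}$ be the least-squares fit on $B_0\cup B_{\pi(i)}$. By (4), its residual variance is $(2-\theta+\theta/i)^{-1}\in[1/2,3/4]$. Its entries on $B_0$ do not depend on $\pi$. Its entries on $B_{\pi(i)}$ equal $1/(\sqrt k\,n_i)$, where

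$$
n_i=i(2-\theta)+\theta\le2i.
$$

**Instances:** An instance of type $l$ is a pair $\{P_\pi,P_{\pi'}\}$ with $\pi\ne\pi'$ and $\pi(l)=\pi'(l)$. There are nine instances in all. Each lies in the noise-shift model, with $S_{\rm inv}=B_0\cup B_{\pi(l)}$ and $\beta^*=b_{\pi,l}$.

The two risk gradients differ by $2(a^\pi-a^{\pi'})\odot v$, so an invariant vector vanishes on the two swapped blocks. It also vanishes on the random features, where $\nabla_j\mathcal R^e(v)=2v_j$. The instance is thus strongly identifiable.

**Decoys:** For $\{i,j,l\}=\{1,2,3\}$, put

$$
z_{\pi,l}=\frac{n_ib_{\pi,i}+n_jb_{\pi,j}}{n_i+n_j}.
$$

This vector takes the same value on the two swapped blocks, so $z_{\pi,l}=z_{\pi',l}$. It has $k+q\le s$ nonzero entries, of which $2q\le2(s-k)$ lie outside $S_{\rm inv}$.

Write $F_\pi=F(P_\pi;\cdot)$. We have $\|b_{\pi,i}-b_{\pi,j}\|^2\ge\theta(n_i^{-2}+n_j^{-2})\ge2\theta/(n_in_j)$ and $n_i+n_j\le10$. Strong convexity gives

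$$
F_\pi(z_{\pi,l})\le\frac{n_iF_\pi(b_{\pi,i})+n_jF_\pi(b_{\pi,j})}{n_i+n_j}-\frac{\mu\theta}{100}.
$$

Multiply by $\lambda_l=n_l(n_i+n_j)$ and sum over $l$. The total coefficient of $F_\pi(b_{\pi,i})$ on the right is $\sum_{l\ne i}n_ln_i=\lambda_i$. Hence

$$
\sum_l\lambda_l\Big[F_\pi(z_{\pi,l})-F_\pi(b_{\pi,l})+\frac{\mu\theta}{100}\Big]\le0.
$$

Sum over $\pi$, and group the eighteen terms into the nine instances. Some instance satisfies $f(z)\le f(\beta^*)-\mu\theta/100$, and Lemma 6 proves (a). □

### B.2 ORDER BELOW $q$ IN THE GENERAL MODEL

Choose a block $B_0$ of size $k-q$ and triples $T_1,\dots,T_q$, all disjoint, with indices read cyclically. Fix bijections $\phi_i:T_i\to\{-1,0,1\}$. Given bijections $\pi_i:T_i\to T_{i+1}$, apply Lemma 5 to the equations

$$
t_j=1\ \ (j\in B_0),\qquad\sum_{j\in T_i}t_j=1,\qquad\sum_{j\in T_i}\phi_i(j)\,(t_j-t_{\pi_i(j)})=0\qquad(1\le i\le q).
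$$

A solution of size $k$ consists of $B_0$ and one element of each triple, with consecutive elements matched by the $\pi_i$.

Our family consists of all choices for which $\pi_q\circ\dots\circ\pi_1$ is a transposition. A transposition of three elements has one fixed point, so each member has a unique solution. Define its decoy $z$ to be $1/\sqrt k$ on $B_0$, $1/(2\sqrt k)$ on the $2q$ unselected elements of the triples, and zero elsewhere.

Draw a member uniformly, and fix one index tuple in (2). Since $r<q$, there is an $i$ such that no environment in the tuple uses the equation containing $\pi_i$. Condition on all the other bijections. This fixes the corresponding term $F$, and it splits $\bigcup_iT_i$ into three threads.

Three equally likely choices of $\pi_i$ remain. Each closes a different thread and swaps the other two. So $\beta^*$ is conditionally uniform on three vectors at pairwise squared distance $2\theta$, and $z$ is the midpoint of the two that were not chosen. Strong convexity gives

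$$
\mathbb E\,F(z)\le\mathbb E\,F(\beta^*)-\mu\theta/4.
$$

Averaging over index tuples, some member satisfies $f(z)\le f(\beta^*)-\mu\theta/4$. Lemma 6 proves (b). □

## C PROOF OF THEOREMS 2 AND 3 (ORDER THRESHOLD)

### C.1 WHAT A CONVEX PENALTY MUST ACCEPT

**Lemma 7** (Consistency implies validity). *Every consistent convex penalty is valid.*

*Proof.* The penalty is continuous on the set of $s$-sparse vectors, since it is finite and convex on each of finitely many subspaces. On an identifiable instance, for every $s$-sparse $u$,

$$
\mathcal R(v_\rho)/\rho+\mathcal J(v_\rho)\le\mathcal R(u)/\rho+\mathcal J(u).
$$

Letting $\rho\to\infty$ gives $\mathcal J(\beta^*)\le\mathcal J(u)$.

Now take any instance. Form an environment $Q$ from one of its environments by setting all loadings outside $S_{\rm inv}$ to zero. The list consisting of $Q$ and $n$ copies of the instance is strongly identifiable and has the same $\beta^*$. So the inequality holds for its penalty. As $n\to\infty$, that penalty converges pointwise to the penalty of the original list. □

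**Lemma 8** (Local hulls). *Let $\mathcal J$ be a valid convex penalty of order $r$, and let $|T|=s$. Suppose that for each nonempty $A\subseteq\mathcal E$ with $|A|\le r$, the vector $u$ is a convex combination of candidates of $A$ supported in $T$. Then $\mathcal J(u)=\mathcal J(\beta^*)$.*

*Proof.* For $A\subseteq\mathcal E$, let $\Gamma(A)$ be the sum of $F(\cdot\,;u)-F(\cdot\,;\beta^*)$ over the tuples in $A^r$. By validity, every candidate of $A$, including $\beta^*$, minimizes the penalty of $A$ over $s$-sparse vectors. If $|A|\le r$, convexity shows that $u$ does too. Thus $\Gamma(A)=0$ for $|A|\le r$.

Let $\Gamma_0(B)$ be the same sum over the tuples whose set of entries is exactly $B$. Then $\Gamma(A)=\sum_{B\subseteq A}\Gamma_0(B)$. Induction on $|B|$ gives $\Gamma_0(B)=0$ for $|B|\le r$. For larger $B$ there are no such tuples. Hence $\Gamma(\mathcal E)=0$. □

An **$\ell$-gadget** for $(k,s)$ is a finite system of affine equations on $\mathbb R^s$, together with a solution $z$, such that:

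- no zero-one vector of weight $k$ solves the whole system;
- for any choice of at most $\ell$ equations, $z$ is the mean of a random zero-one vector of weight $k$ that solves them.

Its *spread* is $\sum_jz_j(1-z_j)$.

**Proposition 9** (Gadgets give hard instances). *Suppose there is an $\ell$-gadget with spread at least $q/5$. Then the conclusions of Theorem 3 hold for all orders $r\le\max\{\ell,1\}$.*

*Proof.* Place the gadget on a set $T$ of $s$ features, and choose a disjoint set $S_0$ of size $k$. Make the gadget equations homogeneous using $\sum_{j\in T}t_j=k$, so that they involve only $T$. Add the equations $t_i=t_j$ for $i,j\in S_0$, and $t_j=0$ for $j\notin S_0\cup T$.

The set $S_0$ solves this system. Any other solution of size $k$ would avoid $S_0$, lie in $T$, and solve the gadget. Lemma 5 therefore gives a strongly identifiable instance with $S_{\rm inv}=S_0$ and the stated parameters.

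Pad $z$ with zeros and put $u=z/\sqrt k$. By (5), $H^e(z)=1$ for all $e$. We check the hypothesis of Lemma 8.

- If $|A|\le\ell$, then $A$ involves at most $\ell$ gadget equations. Each of their solutions $S\subseteq T$ of size $k$ has $H^e(1_S)=1$ for $e\in A$. So the vectors $1_S/\sqrt k$ are candidates of $A$, and $u$ is a convex combination of them.
- If $A=\{e\}$, write $z=\sum_Sp_S1_S$ as a convex combination over $k$-subsets of $T$. Then $u$ combines the candidates $1_S/(\sqrt kH^e(1_S))$ with weights $p_SH^e(1_S)$. These weights sum to $H^e(z)=1$.

Thus $\mathcal J(u)=\mathcal J(\beta^*)\le\mathcal J(v_\rho)$, and optimality of $v_\rho$ gives $\mathcal R(v_\rho)\le\mathcal R(u)$. Using $H^e(z)=1$,

$$
\mathcal R^e(u)=\frac{(1-\sum_jh_jz_j)^2}{h_0}+\sum_jh_jz_j^2=1-\sum_jh_jz_j(1-z_j).
$$

Each $h_j$ averages to $1/(2k)$, and $\mathcal R(\beta^*)=1$. This proves the risk bound.

Finally, $\nabla\mathcal R(\beta^*)$ is zero on $S_{\rm inv}$ and equals $-1/\sqrt k$ elsewhere. Convexity of $\mathcal R$ gives

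$$
\frac q{10k}\le\frac1{\sqrt k}\sum_{j\notin S_{\rm inv}}(v_\rho)_j\le\sqrt{\frac sk}\,\big\|(v_\rho)_{S^c_{\rm inv}}\big\|.\qquad\square
$$

### C.2 CONSTRUCTING THE GADGETS

The substitution $t\mapsto\mathbf 1-t$ exchanges weights $k$ and $s-k$ and preserves spread. It therefore suffices to build gadgets of weight $q$, where $s\ge2q$. Unused coordinates are fixed at zero by equations, which all random vectors below satisfy. To *tie* two coordinates means to impose $t_i=t_j$.

**Weight one:** Tie two coordinates, and let $z=1/2$ on both. This is a $0$-gadget with spread $1/2$.

**Weight two:** Let $m=2\lfloor\log_4s\rfloor+1$, which is odd and at least $3$. Index $2^{m-1}\le s$ coordinates by the vectors $c\in\{\pm1\}^m$ with $\prod_ic_i=1$. Impose $\sum_cc_it_c=0$ for each $i\le m$, and put $z_c=2^{2-m}$.

A solution of weight two would be a pair $\{c,-c\}$. No such pair exists, because $m$ is odd. If equation $i$ is omitted, match each $c$ with the vector obtained by flipping all its entries except the $i$-th. This is a perfect matching, and a uniformly random matched pair solves the remaining equations and has mean $z$. We obtain an $(m-1)$-gadget with spread at least $1$.

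**Weight $q\ge3$, by pairs:** Fix $q-3$ coordinates at one. From the others, form $p=\lfloor(s-q+3)/2\rfloor\ge3$ tied pairs, and put $z=3/(2p)$ on them. There is no zero-one solution of weight $q$, because three is odd.

Let $\ell=\lfloor2p/3\rfloor\ge(s-q)/3$. By adding ties, we may assume that exactly $\ell$ of them are enforced. Call the other paired coordinates free. With probability $3\ell/(2p)$, select a uniform enforced pair and a uniform free coordinate. Otherwise, select three distinct free coordinates uniformly. The second option has probability zero if $p=3$, and there are at least four free coordinates if $p\ge4$.

Each enforced coordinate has mean $3/(2p)$. By symmetry and the total weight, so does each free coordinate. This is an $\ell$-gadget with spread at least $3/2$.

**Weight $q\ge3$, by groups:** Write $s-2=Gq+b$ with $0\le b<q$, so that $G\ge1$. Put $\ell=s-5G-3$, and suppose $\ell\ge0$. Form two families of disjoint groups:

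- $G_1=G$ groups of size $q-1-b$;
- $G_2=G+1$ groups of size $b$.

Omit a family if its group size is zero. The groups use $s-G-2$ coordinates. From the rest, form $p=\lfloor(G+2)/2\rfloor$ tied pairs.

In each group, choose a leader and tie every other member, called a follower, to it. In each family, require the leaders to sum to one. A zero-one solution has weight $q-1$ plus an even number, so its weight is never $q$. Put $z=1/G_i$ on family $i$ and $z=1/(2p)$ on the pairs.

There are at least $s-3G-3$ followers. Any $\ell$ equations therefore omit the ties of at least $2G=G_1+G_2-1$ followers. So some family $i$ contains a set $U$ of exactly $G_i$ followers whose ties are omitted. Moreover $|U|\ge2$. Indeed, if $G=1$, then $b\ge q-2$ and the first family has no followers.

Draw a random set as follows.

1. Select a uniform group from each family. Let $Y$ be the number of selected elements of $U$, and remove these elements.
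2. If $Y$ is even, put $Z=1$. If $Y$ is odd, choose $Z$ uniformly from $\{0,2\}$.
3. Add a uniform $Z$-element subset of $U$, and add $(Y+1-Z)/2$ distinct tied pairs chosen uniformly.

The number of pairs is an integer between $0$ and $(G_i+1)/2$, so it is at most $p$. The set has size $(q-1-Y)+Z+(Y+1-Z)=q$. It satisfies every equation except possibly the ties of $U$.

We have $\mathbb EY=\mathbb EZ=1$. So each element of $U$ is selected with probability $1/G_i$, and each pair with probability $1/(2p)$. The other coordinates have the correct means by step 1. This is an $\ell$-gadget with $\ell\ge s-5s/q-3$. At most one coordinate of $z$ exceeds $1/2$, so the spread is at least $(q-1)/2$.

*Proof of Theorem 3.* All these gadgets have spread at least $q/5$, except possibly the pair gadget when $q\ge8$. In that case $s\ge16$, and

$$
s-5s/q-3\ge3s/8-3\ge(s-8)/3\ge(s-q)/3,
$$

so the group gadget alone reaches $r_-$. Proposition 9 completes the proof. □

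By Lemma 7, Theorem 3 implies the lower bound in Theorem 2.

### C.3 A MATCHING CONVEX PENALTY

For a tuple $A$ of environments, let $K(A)$ be the convex hull of its candidates. Use the convex kernel

$$
F(A;v)=\operatorname{dist}(v,K(A))^2,
$$

with $F=0$ if there are no candidates. On every instance, $\mathcal J\ge0$ and $\mathcal J(\beta^*)=0$. Hence $\mathcal R(v_\rho)+\rho\mathcal J(v_\rho)\le\mathcal R(\beta^*)$. The vectors $v_\rho$ are therefore bounded, and each limit point as $\rho\to\infty$ is an $s$-sparse zero of $\mathcal J$.

Let $v$ be such a zero on an identifiable instance. It suffices to show that $v=\beta^*$.

**The case $s=k$:** Take $r=1$. By Lemma 4, all candidates of environment $e$ have the signs of $w^e$ on their supports. The support of a mixture of them is thus the union of their supports. So a $k$-sparse point of $K(\{e\})$ is itself a candidate. This holds for every $e$, so $v$ is invariant and has exactly $k$ nonzero entries. Thus $v=\beta^*$.

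**Reduction for $s>k$:** Take $r=r_+$ and $\ell=r-1\ge1$, and fix $e_0\in\mathcal E$. For each $A\subseteq\mathcal E$ with $|A|\le\ell$, the vector $v$ is a mixture of candidates of $A\cup\{e_0\}$. These have the form $w^{e_0}\odot1_S/H^{e_0}(1_S)$.

Let $z$ be proportional to $(v_j/w_j^{e_0})_j$ on $\operatorname{supp}v$ and zero elsewhere, normalized so that $\sum_jz_j=k$. Then, for each such $A$, the vector $z$ is a convex combination of indicators $1_S$ of supports of candidates of $A\cup\{e_0\}$. Call this an *$A$-decomposition*.

Put $O=\{j:z_j=1\}$ and $T=\{j:0<z_j<1\}$. Call a $k$-set $S$ *admissible* if $O\subseteq S\subseteq O\cup T$. Every set with positive weight in a decomposition is admissible. Define the affine functions $g_e=H^e-H^{e_0}$.

The $\{e\}$-decomposition shows that $N^e\subseteq O$, that $w_j^e=w_j^{e_0}\ne0$ on $O\cup T$, and that $g_e(z)=0$. By Lemma 4 and identifiability,

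$$
\text{an admissible set }S\text{ with }g_e(1_S)=0\text{ for all }e\text{ must equal }S_{\rm inv}.\tag{7}
$$

If $T$ is empty, then (7) gives $O=S_{\rm inv}$, and so $v=\beta^*$. Suppose instead that $T$ is nonempty. Put

$$
s'=|T|,\qquad k'=k-|O|,\qquad q'=\min\{k',s'-k'\}.
$$

Then $1\le q'\le q$, since $0<k'<s'$, $k'\le k$ and $s'-k'\le s-k$. We derive a contradiction in two cases.

**Case $\ell>s'(1-1/q')$:** By the choice of $r_+$, this case always applies when $q\ne2$. It also applies when $q'=1$.

Consider the affine space of vectors that agree with $z$ off $T$ and have sum $k$. It has dimension $s'-1$. With $z$ as origin, the $g_e$ are linear functions on it.

If their rank is at most $\ell$, let $A$ index a basis. Every set in the $A$-decomposition then solves all the equations. By (7), $z=1_{S_{\rm inv}}$, which contradicts $T\ne\emptyset$.

Otherwise, let $A$ index $\ell$ independent equations. The $A$-decomposition lies in an affine space of dimension $s'-1-\ell$. By Carathéodory's theorem, $z$ is a convex combination of at most $s'-\ell$ admissible sets. Each element of $T$ belongs to one of these sets and is missing from another. Hence $(s'-\ell)q'\ge s'$, which contradicts the assumption of this case.

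**Case $q=q'=2$:** Here $\ell=\lfloor\log_2(2s)\rfloor$ and $s'\ge4$. If $k'=2$, identify each admissible set with the pair it takes from $T$, and put $p_j=z_j$. Otherwise, identify it with the pair it omits from $T$, and put $p_j=1-z_j$. Each decomposition becomes a distribution on pairs with marginals $p_j>0$.

Since the $g_e$ are affine, there are vectors $c_j\in\mathbb R^{\mathcal E}$ such that $g_e$ takes the value $c_{i,e}+c_{j,e}$ on the pair $\{i,j\}$. Consider the signed measure

$$
\nu=\sum_{j\in T}p_j\,(\delta_{c_j}-\delta_{-c_j}).
$$

Its projection onto any set $A$ of at most $\ell$ coordinates vanishes, because each pair in the $A$-decomposition has opposite projections.

Suppose $\nu\ne0$. It has at most $2s$ atoms. While two or more remain, choose a coordinate on which they differ, and keep those with a least frequent value in that coordinate. Each step at least halves their number. After at most $\ell$ steps, exactly one atom remains. Its mass survives projection onto the chosen coordinates, which is impossible. So $\nu=0$.

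It follows that each $j$ with $c_j\ne0$ has a partner $i$ with $c_i=-c_j$. Any two indices with zero vectors are partners as well. Thus all but at most one of the $s'\ge4$ indices belong to a pair that solves every equation. There are then at least two such pairs, which contradicts (7).

Hence $T$ is empty and $v=\beta^*$. This completes the proof of Theorem 2. □
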